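\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Hel}{\mathsf H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\st}{\xrightarrow{\mathcal L\text{-}s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fh}{\widehat F}
\DeclareMathOperator{\Var}{Var}

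\title{Efficient estimation of jump functionals\\
on randomly refined time grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
Let an It\^o semimartingale with c\`adl\`ag volatility and jump activity
at most $r\in(0,2]$ be observed without noise, and let $f$ satisfy
$D^jf(x)=O(|x|^{p-j})$ at zero for $j\le2$. We add $o(n)$ randomly placed
observations to the recursive grid
$\tau_{i+1}^n-\tau_i^n=(n\theta_{\tau_i^n})^{-1}$ and construct an
estimator of $\sum_{s\le t}f(\Delta X_s)$. It satisfies the fixed-time
stable limit theorem known for $p>3$, with the same limit, for every
$p>1+r/2$. One tuning sequence has to tend to zero slowly enough; an
explicit choice works when the jump compensator has a logarithmic modulus
of continuity in mean. In dimension one, for bounded characteristics and
$f(x)=|x|^p$ with $p>r$, we find the minimax rate over all sequential
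designs, logarithms included, with and without randomization. The root-$n$
rate holds exactly for $p>1+r/2$ in the first case, and fails for $p<1+r$
in the second. For a class of processes with independent increments, the
refined grid with an explicit $\theta$ attains the smallest asymptotic
variance of any sequential design.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $X$ be an It\^o semimartingale observed at about $n$ times, and let
$f$ vanish at the origin. The quantity to be recovered is the jump
functional
\[
 F_t(f)=\sum_{0<s\le t}f(\Delta X_s).
\]
Its classical estimator is the non-normalized functional
$\sum_i f(X_{\tau_i}-X_{\tau_{i-1}})$. Suppose that $f$ behaves like
$|x|^p$ near zero. On a regular grid and for $p>3$, the error is of order
$n^{-1/2}$ and has a stable limit; see Jacod \cite{jacod} and Jacod and
Protter \cite[Theorem 5.1.2]{JP}. Guo \cite{guo} extended this theorem to
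the recursive grids
\[
 \tau_0^n=0,\qquad \tau_{i+1}^n=\tau_i^n+\frac1{n\theta_{\tau_i^n}}
\]
of Lindberg and Rootz\'en \cite{LR}. In both cases the limit is a series
$\sum_jDf(\Delta X_{T_j})R_j$ over the jump times. The marks $R_j$ are
conditionally independent and centered, and $\theta$ affects only their
scale.

This series converges as soon as
\begin{equation}\label{eq:natural}
 \sum_{s\le t:\,\Delta X_s\ne0}|Df(\Delta X_s)|^2<\infty .
\end{equation}
If the $r$th powers of the jumps are summable, \eqref{eq:natural} holds
for $p\ge1+r/2$. The limit therefore exists far beyond the range in which
it is known to be reached. We ask whether a good choice of observation
times can close this gap, and which choice is best.

Earlier work on these questions concerns regular grids. Discarding small
increments, as in Mancini \cite{mancini}, allows smaller powers when the
jumps are not too active \cite[Section 13.1]{JP}. Jacod and Rei\ss{}
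\cite{JR} proved that integrated volatility, and hence the sum of squared
jumps, cannot be estimated at the root-$n$ rate when $r>1$. Liu \cite{liu}
recently showed that their rate for L\'evy processes is not attainable on
their general class. Cl\'ement, Delattre and Gloter \cite{CDG} proved a
convolution theorem showing that the marks $R_j$ are optimal for
jump-diffusions with finitely many jumps. For irregular times, general
limit theorems are given in \cite{HJY} and \cite[Chapter 14]{JP}. Optimal
sampling has been studied for continuous processes by Genon-Catalot and
Jacod \cite{GJ} and Fukasawa \cite{fukasawa}, among others.

We prove three results. First, a random refinement of the recursive grid,
which increases the number of observations by a factor $1+o(1)$, yields
the stable limit theorem for every $p>1+r/2$, provided that one tuning
sequence decreases slowly enough (Theorem~\ref{thm:clt}). The limit is
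that of \cite{guo}. This covers all $p>2$ with no restriction on the jump
activity, and the sum of squared jumps for all $r<2$.

Second, in dimension one and for bounded characteristics, we determine the
minimax risk for $f(x)=|x|^p$ over all sequential designs
(Theorem~\ref{thm:minimax}). Up to logarithms, which are also identified,
it is
\[
 n^{-\min\{\frac12,\frac{p-r}{2-r}\}}\ \text{ with randomization},\qquad
 n^{-\min\{\frac12,\frac{p-r}{2}\}}\ \text{ without}.
\]
Thus the exponent three in \cite{guo,jacod} is the true barrier, at $r=2$,
for every design computed from the data alone. The case $p=2$ of the
second rate, on a regular grid, overlaps with \cite{liu}.

Third, for a class of processes with independent increments, we find the
smallest asymptotic variance over all sequential designs and show that a
refined recursive grid attains it (Theorem~\ref{thm:efficiency}). In this
class, failure of \eqref{eq:natural} rules out the root-$n$ rate even when
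the law of $X$ is known.

All three results concern exact observations at times that may be very
close together. They say nothing about microstructure noise.

The threshold $1+r/2$ has a simple origin. Jumps of size about $a$ are
visible on windows of length about $a^2$, and there are at most of order
$a^{-r}$ of them. Inspecting $m$ such windows at random estimates their
total contribution with variance about $a^{2p-2-r}/m$. This is summable
over dyadic $a$ exactly when $p>1+r/2$. To remove the bias we couple
consecutive window lengths, as in the multilevel Monte Carlo method of
Heinrich \cite{heinrich} and Giles \cite{giles}, and weight by inverse
selection probabilities, as in \cite{HT,mcleish,RG}. Here the levels are
read off a single trajectory. A second, slowly decreasing cutoff keeps the
large jumps out of the random correction, so that the limit is unchanged.

Section~\ref{sec:main} defines the estimator and states the theorems.
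Section~\ref{sec:design} proves three lower bounds.
Section~\ref{sec:lemmas} contains the estimates for one interval, for one
level and for the random correction. They are assembled in
Section~\ref{sec:proof}.

\section{Notation and main results}\label{sec:main}

\subsection{Model and assumptions}

The space $(\Omega,\F,(\F_t),\Pp)$ satisfies the usual conditions. It
carries a $d'$-dimensional Brownian motion $W$ and a Poisson random
measure $\mu$ on $\R_+\times E$ with compensator
$\bar\mu=ds\otimes\lambda$. The $\R^d$-valued process $X$ is given by
\[
 X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s
 +(\delta\ind_{\{|\delta|\le1\}})\star(\mu-\bar\mu)_t
 +(\delta\ind_{\{|\delta|>1\}})\star\mu_t ,
\]
with $\delta$ predictable. Put $c=\sigma\sigma^\top$, and let $\nu_s$ be
the image of $\lambda$ under $\delta(s,\cdot)$, restricted to
$\R^d\setminus\{0\}$. We write $|\cdot|$ for Euclidean and operator norms
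and $\norm{\cdot}_2$ for the norm of $L^2(\Pp)$. Fix $r\in(0,2]$ and $p>r$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Semimartingale hypothesis (H-$r$).} The process $b$ is
locally bounded and $\sigma$ is adapted and c\`adl\`ag. For some stopping
times $\rho_m\uparrow\infty$ and deterministic $\Gamma_m$ with
$\int\Gamma_m^r\,d\lambda<\infty$, we have
$|\delta(s,\cdot)|\wedge1\le\Gamma_m$ for $s\le\rho_m$.
\item \textbf{Sampling intensity.} The process $\theta$ is positive,
adapted and c\`adl\`ag, and $1/\theta$ is almost surely bounded on compact
intervals.
\item \textbf{Test function.} We have $f(0)=0$, $f$ is $C^2$ away from
zero, and $|D^jf(x)|\le C|x|^{p-j}$ for $0<|x|\le1$ and $j=0,1,2$.
\end{enumerate}
Hypothesis (H-$2$) is the usual hypothesis (H), and (H-$r$) implies it.
Throughout,
\[
 \varpi=2p-2-r ,
\]
so that $p>1+r/2$ means $\varpi>0$.

The time regularity of the jump compensator is measured by
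\begin{equation}\label{eq:omega}
 \omega_t(h)=\sup_{0\le u\le h}
 \Big(\int_u^t\mathsf d(s,s-u)^2ds\Big)^{1/2},\qquad
 \mathsf d(s,s')=\sup_\varphi
 \Big|\int\varphi(x)|x|^2(\nu_s-\nu_{s'})(dx)\Big| ,
\end{equation}
where $\varphi$ ranges over the $1$-Lipschitz functions vanishing outside
the unit ball. Under (i) alone, $\omega_t(h)\to0$ almost surely as
$h\to0$. Indeed, the set of these $\varphi$ is compact for the uniform
norm, $\int_{|x|\le1}|x|^2\nu_s(dx)$ is pathwise bounded on $[0,t]$, and
translation is continuous in $L^2(ds)$. Minkowski's inequality gives
$\omega_t(mh)\le m\,\omega_t(h)$ for integers $m\ge1$.

\subsection{Statistic and stable limit}

Fix $t>0$. Let $N_n(t)=\max\{i:\tau_i^n\le t\}$ and
$\eta_n=\tau^n_{N_n(t)}$. Let $\cP_0$ be the family of the intervals
$(\tau_{i-1}^n,\tau_i^n]$ with $i\le N_n(t)$, and let $\cP_k$ be obtained
by halving every interval of $\cP_{k-1}$. Writing $\Delta_IX$ for the
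increment over $I$, set
\[
 V_k(g)=\sum_{I\in\cP_k}g(\Delta_IX).
\]
Let $(T_j)$ enumerate the jump times of $X$. On a product extension take
independent variables $U_j$, uniform on $(0,1)$, and $\Psi_j^\pm$,
standard Gaussian in $\R^{d'}$, and define
\begin{equation}\label{eq:Z}
 Z_t(f)=\sum_{j:T_j\le t}Df(\Delta X_{T_j})R_j,\qquad
 R_j=\frac{\sqrt{U_j}\,\sigma_{T_j-}\Psi_j^-
 +\sqrt{1-U_j}\,\sigma_{T_j}\Psi_j^+}{\sqrt{\theta_{T_j-}}}.
\end{equation}
Given $\F$, the terms are independent and centered. Under
\eqref{eq:natural} the series converges in conditional $L^2$, and with
$v_j=Df(\Delta X_{T_j})$,
\begin{equation}\label{eq:variance}
 \widetilde\E[Z_t(f)^2\mid\F]
 =\sum_{j:T_j\le t}\frac{v_j(c_{T_j-}+c_{T_j})v_j^\top}{2\theta_{T_j-}}.
\end{equation}
The symbol $\st$ denotes stable convergence relative to $\F$. We use the
following result, and only for functions that vanish near zero.

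\begin{theorem}[Guo {\cite[Theorem 2.1]{guo}}; \cite{JP} for
$\theta\equiv1$]\label{thm:guo}
Assume \textnormal{(H)} and \textnormal{(ii)}. If $g$ is $C^2$ on $\R^d$,
$g(0)=0$, $Dg(0)=0$ and $|D^2g(x)|=o(|x|)$ at zero, then
$\sqrt n\,(V_0(g)-F_t(g))\st Z_t(g)$.
\end{theorem}

Choose a smooth $\chi:\R^d\to[0,1]$ with $\chi=1$ on $\{|x|\le1\}$ and
$\chi=0$ on $\{|x|\ge2\}$. For $0<a\le u\le\infty$ put
\[
 \chi_a(x)=\chi(x/a),\qquad\chi_\infty=1,\qquad
 f_{a,u}=(\chi_u-\chi_a)f .
\]
The estimator depends on an integer $K\ge1$, numbers
$\beta,\varepsilon\in(0,1]$ and a function $\ell$. Define
\begin{equation}\label{eq:parameters}
\begin{gathered}
 h_k=\frac{2^{-k}}n,\qquad a_k=\sqrt{h_k}\,\ell(h_k),\qquad
 u_k=\beta\,2^{-k/12},\\
 w_k=\frac15\Big(\frac1{k^2}+\frac1{(K+1-k)^2}+\frac1K\Big),\qquad
 \pi_k=\varepsilon w_k2^{1-k}.
\end{gathered}
\end{equation}
Note that $\sum_{k=1}^Kw_k<1$. For $1\le k\le K$, select each
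$I\in\cP_{k-1}$ with probability $\pi_k$, using coins $\xi_{k,I}$ that are
independent of each other and of $\F$. If $I$ is selected, observe $X$ at
its endpoints and its midpoint. With $I',I''$ the halves of $I$, put
\begin{align}
 D_k(I)&=f_{a_k,u_k}(\Delta_{I'}X)+f_{a_k,u_k}(\Delta_{I''}X)
          -f_{a_{k-1},u_k}(\Delta_IX),\notag\\
 \Fh_t^n(f)&=V_0(f_{a_0,\infty})
   +\sum_{k=1}^K\frac1{\pi_k}\sum_{I\in\cP_{k-1}}\xi_{k,I}D_k(I).
   \label{eq:estimator}
\end{align}
All the additional times in $(\tau_{i-1}^n,\tau_i^n]$ can be drawn at
$\tau_{i-1}^n$. Thus, as in \cite{guo}, each observation time is known at
the preceding one.

\begin{theorem}\label{thm:clt}
Assume \textnormal{(i)--(iii)} with $p>1+r/2$. Let $\beta_n$ be a
deterministic sequence such that
\begin{equation}\label{eq:beta}
 n^{-1/12}\le\beta_n\to0,\qquad
 \beta_n^{-3}\omega_t(1/n)\to0\quad\text{in probability}.
\end{equation}
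Take $\beta=\beta_n$, $\varepsilon=1/\log(1/\beta_n)$,
$K=\lceil(\log n)^2\rceil$ and $\ell(h)=\log(1/h)$. Then $\Fh_t^n(f)$ uses
$N_n(t)(1+o_\Pp(1))$ observations, and
\[
 \sqrt n\,\bigl(\Fh_t^n(f)-F_t(f)\bigr)\st Z_t(f).
\]
\end{theorem}

\begin{remark}
Since $\omega_t(1/n)\to0$ almost surely, \eqref{eq:beta} holds for every
sequence that tends to zero slowly enough. How slowly depends on the law
of $X$. The choice $\beta_n=1/\log n$ works whenever
$\omega_t(h)=o_\Pp(|\log h|^{-3})$. This is so for L\'evy jumps, and for
$\nu_s=\iota_s\nu$ with $\iota$ H\"older continuous or of finite
variation. The design and its tuning do not involve $f$, $p$ or $r$.
\end{remark}

\subsection{Optimality among sequential designs}

In this subsection $d=1$, $t=1$ and $X_0=0$. A \emph{design with budget
$n$} consists of a random seed $\xi$, independent of $X$, and times
$0=t_0\le t_1\le\dots\le t_n\le1$, where $t_{i+1}$ is a measurable
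function of $(\xi,X_{t_1},\dots,X_{t_i})$. An estimator is a measurable
function of $(\xi,X_{t_1},\dots,X_{t_n})$. The design is
\emph{non-randomized} if there is no seed. This class contains all
deterministic grids, and all recursive grids whose intensity, bounded or
not, is computed from the observations.

For $A\ge1$, let $\cS(r,A)$ be the class of It\^o semimartingales whose
characteristics satisfy
\begin{equation}\label{eq:class}
 |b_s|\le A,\qquad|c_s|\le A,\qquad\nu_s(|x|>A)=0,\qquad
 \int|x|^r\nu_s(dx)\le A .
\end{equation}
No regularity in time is assumed. Let
\[
 \cR_n=\inf\ \sup_{X\in\cS(r,A)}
 \Big\lVert\Fh-\sum_{s\le1}|\Delta X_s|^p\Big\rVert_2 ,
\]
the infimum being over all designs with budget $n$ and all estimators
$\Fh$. Let $\cR_n^\circ$ be the same infimum over non-randomized designs.

\begin{theorem}\label{thm:minimax}
Let $0<r\le2$ and $p>r$. With constants depending only on $p$, $r$ and $A$,
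\[
 \cR_n\asymp
 \begin{cases}
  n^{-1/2},&p>1+r/2,\\
  n^{-1/2}\log n,&p=1+r/2,\\
  (\log n/n)^{(p-r)/(2-r)},&p<1+r/2,
 \end{cases}
 \qquad\quad
 \cR_n^\circ\asymp n^{-1/2}+\Big(\frac{L_n}n\Big)^{(p-r)/2},
\]
where $L_n=\log n$ if $r<2$ and $L_n=1$ if $r=2$.
\end{theorem}

The last theorem identifies the best constant and the best $\theta$.

\begin{theorem}\label{thm:efficiency}
Let $X$ have deterministic characteristics, with $b$ bounded and
$\nu_s(dx)=\iota_sv(x)\,dx$. Suppose that $c$ and $\iota$ are continuous
and positive on $[0,1]$, and that $v$ is positive and $C^1$ on an open set
$O\not\ni0$ and zero elsewhere. Let $f$ be $C^1$ on $O$, with $f(0)=0$ and
$\int(|f|\wedge1)v\,dx<\infty$. Put
\[
 \Sigma=\Big(\int_0^1\sqrt{c_s\iota_s}\,ds\Big)^2\int f'(x)^2v(x)\,dx .
\]
Let $\Fh_n$ be estimators based on arbitrary designs with budget $n$. They
may depend on the law of $X$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
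\item We have
$\displaystyle\lim_{M\to\infty}\liminf_{n\to\infty}
 \E\bigl[n(\Fh_n-F_1(f))^2\wedge M^2\bigr]\ge\Sigma$.
\item If $\int(f'^2\wedge1)v\,dx=\infty$, then
$\sqrt n\,|\Fh_n-F_1(f)|\to\infty$ in probability.
\item If $\int(|x|^r\wedge1)v\,dx<\infty$ and $f$ satisfies
\textnormal{(iii)} with $p>1+r/2$, then equality in \textnormal{(a)} is
attained by the estimator \eqref{eq:estimator}, run at a stage $n'\sim n$
with
\[
 \theta_s=\sqrt{c_s\iota_s}\Big/\int_0^1\sqrt{c_u\iota_u}\,du .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $X$ be the sum of a Brownian motion and an independent symmetric
$\alpha$-stable process, and let $p>\alpha$. Theorem~\ref{thm:clt} and
Theorem~\ref{thm:efficiency}(b) show that $\sum_{s\le1}|\Delta X_s|^p$ can
be estimated with error $O_\Pp(n^{-1/2})$ if and only if $p>1+\alpha/2$.
This is exactly condition \eqref{eq:natural}.
\end{remark}

\section{The role of the sampling design}\label{sec:design}

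We prove the three lower bounds in turn. The first comes from the Brownian
increment that surrounds each large jump. The second shows that small
jumps can hide between the observations of a non-randomized design. The
third limits what randomization can reveal about them. Here $d=1$.

\subsection{The information carried by the large jumps}

\begin{proposition}[Information bound]\label{prop:information}
Assertions \textnormal{(a)} and \textnormal{(b)} of
Theorem~\ref{thm:efficiency} hold. In particular,
$\liminf_n\sqrt n\,\cR_n>0$.
\end{proposition}

\begin{proof}
We integrate by parts in the jump sizes, as in the van Trees inequality
\cite{GL}. Fix $u\in C_c^1(O)$ and an open set
$O'\supset\operatorname{supp}u$ with compact closure in $O$. Let
$(T_j,J_j)$ be the finitely many jumps of $X$ with size in $O'$. Let $\G$
be generated by the seed, the times $T_j$ and all the other jumps. Given
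$\G$, the $J_j$ are independent, with density proportional to
$v\ind_{O'}$, and are independent of the Brownian part.

Put $I_i=(t_{i-1},t_i]$, $C_i=\int_{I_i}c_s\,ds$ and
$B_i=\int_{I_i}\sqrt{c_s}\,dW_s$. Empty intervals are omitted below. Given
$\G$ and $(J_j)$, the observed increments $y_i$ have joint density
\[
 \prod_i(2\pi C_i)^{-1/2}\exp\Big\{-\frac1{2C_i}
 \Big(y_i-m_i-\sum_{T_j\in I_i}J_j\Big)^2\Big\},
\]
where $I_i$, $C_i$ and $m_i$ are functions of $\G$ and
$y_1,\dots,y_{i-1}$ only. The logarithmic derivative of this density in
$J_j$ is $B_i/C_i$ if $T_j\in I_i$, and zero if $T_j>t_n$.

Let $e=\sqrt n(\Fh_n-F_1(f))$, $\phi(x)=M\tanh(x/M)$ and
$\zeta_s=\sqrt{c_s/\iota_s}$. For fixed data,
$\partial_{J_j}\phi(e)=-\sqrt n\,\phi'(e)f'(J_j)$. Multiply by
$\zeta_{T_j}u(J_j)$, integrate by parts in $J_j$, and sum over $j$. This
gives
\begin{equation}\label{eq:ibp}
 \sqrt n\,\E[\phi'(e)G]=\E[\phi(e)(S_1+S_2)],
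\end{equation}
where
\begin{gather*}
 G=\sum_j\zeta_{T_j}(f'u)(J_j),\qquad
 S_1=\sum_j\zeta_{T_j}\frac{(uv)'}{v}(J_j),\\
 S_2=\sum_i\frac{B_iQ_i}{C_i},\qquad
 Q_i=\sum_{T_j\in I_i}\zeta_{T_j}u(J_j).
\end{gather*}
The variables $G$ and $S_1$ are square integrable and do not depend on the
design. Given the seed and the past at $t_{i-1}$, the variable $B_i$ is
$N(0,C_i)$ and independent of $Q_i$. Since $\zeta^2\iota=c$, the
conditional second moment of $Q_i$ equals
\[
 C_i\int u^2v+\Big(\int_{I_i}\sqrt{c\iota}\Big)^2\Big(\int uv\Big)^2
 \le C_i\Big\{\int u^2v+\Big(\int uv\Big)^2\int_{I_i}\iota\Big\}.
\]
The terms of $S_2$ are martingale differences, so
$\E S_2^2\le n\int u^2v+C$. The same calculation with $|u|$ gives the
absolute integrability needed for \eqref{eq:ibp}. Therefore
\begin{equation}\label{eq:score}
 \limsup_n\frac{\norm{S_1+S_2}_2}{\sqrt n}\le\Big(\int u^2v\Big)^{1/2},
 \qquad \E G=\int_0^1\sqrt{c\iota}\,\int f'uv .
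\end{equation}

Since $0\le1-\phi'\le|\phi|/M$, identity \eqref{eq:ibp} implies
\[
 \E G\le\norm{\phi(e)}_2
 \Big(\frac{\norm G_2}M+\frac{\norm{S_1+S_2}_2}{\sqrt n}\Big).
\]
Also $\phi(e)^2\le e^2\wedge M^2$. Let $n\to\infty$, then $M\to\infty$,
and take the supremum over $u$. This proves (a).

For (b), take $M=1$. By \eqref{eq:ibp} and \eqref{eq:score}, if $\E G>0$,
\[
 \limsup_n\E\phi'(e)\le\frac{(\Var G)^{1/2}+(\int u^2v)^{1/2}}{\E G}.
\]
By uniform approximation this extends to $u=\kappa f'/(1\vee f'^2)$, where
$\kappa\in C_c(O)$ and $0\le\kappa\le1$. For this choice
$u^2\le f'u\le1$. The right side is then at most
$C(\int\kappa(f'^2\wedge1)v)^{-1/2}$, which can be made arbitrarily small.
Hence $\E\phi'(e)\to0$, which proves (b).

The last assertion follows from (a) with $b=0$, $c=\iota=1$ and
$v=\ind_{(1/2,1)}$.
\end{proof}

\subsection{Failure without randomization}

\begin{proposition}[Jumps hidden between observations]\label{prop:hidden}
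For $0<r\le2$ and $p>r$, we have
$\liminf_n(n/L_n)^{(p-r)/2}\,\cR_n^\circ>0$.
\end{proposition}

\begin{proof}
Write $\varphi$ and $\bar\Phi$ for the standard normal density and tail.

\emph{Step 1: a continuous martingale that imitates a jump.}
Let $\alpha\ge1$ and $0<q\le\bar\Phi(2\alpha)$, and let
\[
 Q=(1-q)N(0,1)+\tfrac q2N(\alpha,1)+\tfrac q2N(-\alpha,1).
\]
We claim that $Q$ is the law of $\int_0^1\sigma_s\,dW_s$ for some $\sigma$
bounded by a universal constant $C_0\ge1$. We use the embedding of Bass
\cite{bass}; see \cite{AHS} for its use in bounded time.

Let $g$ and $G$ be the density and tail of $Q$. The map
$T=G^{-1}\circ\bar\Phi$ is smooth, odd and increasing. Let $z\ge0$ and
$x=T(z)$. Then $\bar\Phi(z)=G(x)\ge\bar\Phi(x)/2\ge\bar\Phi(x+1)$, so
$z\le x+1$. Since $\varphi(y)\asymp(1+y)\bar\Phi(y)$ for $y\ge0$,
\[
 T'(z)=\frac{\varphi(z)}{g(x)}\le C\,\frac{(1+x)G(x)}{g(x)}
 \le C\,\frac{(1+x)\{\bar\Phi(x)+q\bar\Phi(x-\alpha)\}}
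 {\varphi(x)+q\varphi(x-\alpha)} .
\]
If $x\le2\alpha$, then $q\le\bar\Phi(x)$. If $x>2\alpha$, then
$1+x\le2(1+x-\alpha)$. In both cases the right side is bounded by a
universal constant $C_0$. The variable $T(W_1)$ has law $Q$ and equals
$\int_0^1\E[T'(W_1)\mid W_s]\,dW_s$. This proves the claim.

\emph{Step 2: two processes that produce the same data.}
Fix a non-randomized design, and divide $(0,1]$ into $2n$ cells of length
$h=1/(2n)$. Call a cell free if its interior contains no observation time.
At least $n$ cells are free. Whether a cell is free is determined by the
path up to its left endpoint, because the next observation time is known
there. We can therefore construct processes cell by cell, letting them
move on the first $n$ free cells and keeping them constant elsewhere.

Put $\sigma_0=1/C_0$, $a=\alpha\sigma_0\sqrt h$ and $\iota=\eta a^{-r}$,
with $\eta\in(0,1]$. On each of these $n$ cells, $X^{(1)}$ moves as
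$\sigma_0W$ and makes at most one jump. The jump occurs at the first point
in the cell of an independent Poisson process of rate $\iota$, and has
size $\pm a$ with equal probabilities. The increment over the cell,
divided by $\sigma_0\sqrt h$, has law $Q$ with $q=1-e^{-\iota h}$.

If $r<2$, take $\eta=1$ and $\alpha=\gamma\sqrt{\log n}$ with
$0<3\gamma^2<1-r/2$. For large $n$,
$q\le Cn^{-(1-r/2)}\le n^{-3\gamma^2}\le\bar\Phi(2\alpha)$. If $r=2$, take
$\alpha=1$ and a constant $\eta$ so small that $q\le\bar\Phi(2)$. By
Step~1 there is a continuous $X^{(0)}$, with volatility at most one, whose
increments on these cells have the same law.

Both processes belong to $\cS(r,1)$. In both models the data are the same
function of $n$ independent increments with that law. Hence every
estimator has the same distribution in the two models. The target
$F=\sum|\Delta X_s|^p$ vanishes in model $0$, so
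\[
 \E_0|\Fh-F|+\E_1|\Fh-F|=\E_1|\Fh|+\E_1|\Fh-F|\ge\E_1F=nqa^p
 \asymp a^{p-r}.
\]
Since $a^2\asymp L_n/n$, the proof is complete.
\end{proof}

\subsection{Failure at and below the critical power}

\begin{proposition}[The limit of randomization]\label{prop:random}
Let $0<r<p\le1+r/2$. Then $\cR_n$ is bounded below by a positive multiple
of $n^{-1/2}\log n$ if $p=1+r/2$, and of $(\log n/n)^{(p-r)/(2-r)}$
otherwise.
\end{proposition}

\begin{proof}
Here $r<2$. Write $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let
$\mathsf N=N(0,1)$.

\emph{Step 1: Gaussian smoothing of small jumps.}
Let $S$ be a symmetric compound Poisson variable with variance
$v\in(0,1)$ and jumps bounded by $\alpha\ge1$. We claim that
\begin{equation}\label{eq:smoothing}
 \Hel^2\bigl(\mathsf N,\mathsf N*\mathcal L(S)\bigr)\le Cv^2e^{4\alpha^2}.
\end{equation}
For $s>0$ we have
$\E e^{sS}\le\exp\{v\alpha^{-2}(\cosh(s\alpha)-1)\}\le\exp(ve^{s\alpha})$.
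Choosing $e^{s\alpha}=1/v$ gives $\Pp(|S|>2\alpha)\le2ev^2$. Replacing $S$
by $S'=S\ind_{\{|S|\le2\alpha\}}$ therefore changes the law by at most
$4ev^2$ in $\Hel^2$. If $S''$ is an independent copy of $S'$, the
$\chi^2$-divergence of $\mathsf N*\mathcal L(S')$ from $\mathsf N$ is
\[
 \E e^{S'S''}-1=\E\cosh(S'S'')-1\le v^2e^{4\alpha^2}.
\]
Since $\Hel^2\le\chi^2$, this proves \eqref{eq:smoothing}.

\emph{Step 2: the two hypotheses.}
Put $L=\log n$ and $\eta=1/60$. Let $M=1$ if $p<1+r/2$, and
$M=\lfloor\gamma L\rfloor$ if $p=1+r/2$, where $\gamma>0$ is a small
constant. Define
\[
 x_k=2^{-k},\qquad\lambda_k=\frac{x_k^{-r}}{2M},\qquad
 \vartheta_k=\Big(\frac{\eta L}{n\lambda_kx_k^2}\Big)^{1/2}.
\]
The ratio $\vartheta_{k+1}/\vartheta_k$ is a constant in $(1,2)$. Let $k^*$
be the largest $k$ with $\vartheta_k\le1$, and let
$\mathcal K=\{k^*-M+1,\dots,k^*\}$. Then
$x_{k^*}\asymp(ML/n)^{1/(2-r)}$, and $1/(2-r)>1/2$. For small $\gamma$ and
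large $n$ it follows that
\begin{equation}\label{eq:scales}
 n^{-1/4}\le\vartheta_k\le1,\qquad x_k\le n^{-1/2}\qquad(k\in\mathcal K).
\end{equation}
For $j=0,1$, let $X^{(j)}$ be a standard Brownian motion plus independent
symmetric jumps $\pm x_k$, $k\in\mathcal K$, with total rates
$\lambda_k(1+j\vartheta_k)$. Both processes belong to $\cS(r,1)$.

The means of the target $F$ differ by
$\Delta=\sum_k\lambda_k\vartheta_kx_k^p$, and its variance is at most
$2\sum_k\lambda_kx_k^{2p}$. If $p<1+r/2$, then
$\Delta\asymp x_{k^*}^{p-r}$ and the variance is at most $x_{k^*}^{2p-r}$.
If $p=1+r/2$, then $\Delta=(\eta LM/2n)^{1/2}$, and by \eqref{eq:scales}
the variance is at most $1/n$. In both cases $\Delta$ has the order
asserted in the proposition and $\Var F=o(\Delta^2)$.

\emph{Step 3: the information in one increment.}
Let $P_j^h$ be the law of $X^{(j)}_h$, for any $h>0$. We pass from $P_0^h$
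to $P_1^h$ in two stages, using the fact that convolution does not
increase $\Hel$.

First change the rates for which $x_k^2>Lh/16$. For Poisson laws with
means $m$ and $m(1+\vartheta)$ we have $\Hel^2\le m\vartheta^2/4$. This
stage therefore costs, in $\Hel^2$, at most
\[
 \frac h4\sum_{x_k^2>Lh/16}\lambda_k\vartheta_k^2
 =\frac{\eta L}{4n}\sum_{x_k^2>Lh/16}\frac h{x_k^2}\le\frac{6\eta}n .
\]
Then change the remaining rates. After division by $\sqrt h$, this adds a
symmetric compound Poisson variable with jumps at most $\alpha=\sqrt L/4$.
Its variance is at most
\[
 \sum_k\lambda_k\vartheta_kx_k^2=\sum_k\frac{\eta L}{n\vartheta_k}
 \le CL^2n^{-3/4}.
\]
By \eqref{eq:smoothing}, this stage costs at most $CL^4n^{-5/4}$. Hence
$\sup_h\Hel^2(P_0^h,P_1^h)\le14\eta/n$ for large $n$.

\emph{Step 4: sequential designs.}
Given the seed and the earlier observations, the $i$th increment has law
$P_j^{h}$, with $h=t_i-t_{i-1}$ known. By successive conditioning, the
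Hellinger affinity of the two laws of the data is at least
$(1-7\eta/n)^n\ge1-7\eta$. Their total variation distance is thus at most
$\sqrt{14\eta}<1/2$. Compare $\Fh$ with the midpoint of the two means of
$F$. Under one of the hypotheses it falls on the wrong side with
probability at least $1/4$. Since $\Var F=o(\Delta^2)$, under that
hypothesis $\Pp(|\Fh-F|\ge\Delta/4)\ge1/5$ for large $n$.
\end{proof}

\begin{remark}[Interpretation of the bounds]
The processes in Proposition~\ref{prop:hidden} use their knowledge of the
next observation time. This is why the coins in \eqref{eq:estimator} must
be independent of $\F$. The processes in Proposition~\ref{prop:random} are
L\'evy processes with a known Gaussian part. Under randomization,
stochastic volatility and a time-varying compensator therefore do not
change the minimax rate.
\end{remark}

\section{Some key lemmas}\label{sec:lemmas}

In this section $d$ is arbitrary. We assume \eqref{eq:class} and
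$1/A\le\theta\le A$, where $A$ may be taken to be an integer. No
regularity of $\sigma$ is needed. Put $\kappa=16A\sqrt d$. In
\eqref{eq:parameters} we suppose that $n^{-1/12}\le\beta\le1$, and that
$\ell(h)$ is either $\log(1/h)$ or $\kappa\sqrt{\log(1/h)}$. Constants $C$
may depend on $A,d,r,p,t,f,\chi$, but not on $n$, $k$, $K$, $\beta$,
$\varepsilon$ or the process. For all large $n$ and all $k\ge1$,
\begin{equation}\label{eq:thresholds}
 \ell(h_{k-1})\ge\kappa\sqrt{\log(1/h_{k-1})},\qquad
 1.1\le\frac{a_{k-1}}{a_k}\le\sqrt2,\qquad
 a_{k-1}\le h_k^{1/12}\le u_k .
\end{equation}

An interval $I=(S,S']$ of $\cP_k$ has length $|I|\le Ah_k$. Its left
endpoint is a stopping time. Both $S'$ and the event that the grid
interval containing $I$ ends by time $t$ are $\F_S$-measurable. We write
$\E_S=\E[\,\cdot\mid\F_S]$, and $Y_s=X_s-X_S$ for $s\in I$.

\subsection{The error on one interval}

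Say that $g\in C^2(\R^d)$ is \emph{of type $(a,u)$} if it vanishes outside
$\{a\le|x|\le u\}$ and $|D^jg(x)|\le C|x|^{p-j}$ for $j=0,1,2$. We always
take $a\le1$ and $u\le C$. The function $f_{a,u}$ is of type $(a,2u)$,
with constants independent of $a$ and $u$. For $g$ of type $(a,u)$ put
\[
 \Lambda_q=\max(a^{p-1-q},u^{p-1-q}),\qquad
 \psi_s=\int Dg\,d\nu_s,\qquad
 e_I(g)=g(\Delta_IX)-\sum_{s\in I}g(\Delta X_s).
\]
Then $|\psi_s|\le C\Lambda_r$ and $\Lambda_{r/2}\le C\Lambda_r$.

The next lemma starts from the It\^o decomposition used in
\cite[Section 5.1]{JP} and \cite[Lemma 5.2]{guo}. In place of a bound on
the Hessian at zero, it uses the fact that $g$ vanishes on the Brownian
scale.

\begin{lemma}\label{lem:interval}
Let $I\in\cP_k$ and $h=h_k$, and let $g$ be of type $(a,u)$. Suppose that
\begin{equation}\label{eq:separation}
 a\ge\kappa\sqrt{h\log(1/h)},\qquad\text{or}\qquad
 r=2\ \text{ and }\ a\ge\sqrt h .
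\end{equation}
Then, for large $n$,
\begin{gather}
 \Big|\E_Se_I(g)-\E_S\int_I\psi_sY_s\,ds\Big|\le C|I|\,h\,\Lambda_r/a,
 \qquad |\E_Se_I(g)|\le C|I|\sqrt h\,\Lambda_r,\label{eq:mean}\\
 \E_S\,e_I(g)^2\le C|I|\,h\,\Lambda_{r/2}^2 .\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
Put $\phi_q(x)=|x|^q\ind_{\{|x|\ge a/2\}}$.

\emph{Step 1: moments of the increment.}
For $s=S+v$ with $0\le v\le|I|$, we claim that
\begin{equation}\label{eq:moments}
 |\E_SY_s|+\E_S|Y_s|^2+\E_S\phi_r(Y_s)\le Ch .
\end{equation}
The first two bounds are standard, and they imply the third if $r=2$.
Otherwise write $Y=Y'+Y''$, where $Y''$ is the sum of the jumps,
compensated if $r\ge1$. Subadditivity, together with the
Burkholder--Davis--Gundy inequality when $r\ge1$, gives
\[
 \E_S|Y_s''|^r\le C\,\E_S\sum_{s'\in I}|\Delta X_{s'}|^r\le Ch .
\]
The process $Y'$ is continuous with bounded characteristics, and its drift
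on $I$ is at most $a/8$. By the exponential martingale inequality,
\[
 \Pp(|Y_s'|\ge a/4\mid\F_S)\le2d\exp\Big(-\frac{a^2}{128\,dA^2h}\Big)
 \le2d\,h^2 .
\]
Finally
$\phi_r(Y)\le|2Y''|^r+|2Y'|^r\ind_{\{|Y'|\ge a/4\}}$, and the
Cauchy--Schwarz inequality proves \eqref{eq:moments}.

\emph{Step 2: bounds on the kernels.}
Let $q\in\{r/2,r\}$. Since $g$ is of type $(a,u)$,
\begin{equation}\label{eq:majorant}
 \sup_{|w|\le2|x|}\bigl(|Dg(w)|+a|D^2g(w)|\bigr)\le C\Lambda_q\phi_q(x).
\end{equation}
Put $K_g(x,y)=g(x+y)-g(x)-g(y)$ and $H_g(x,y)=K_g(x,y)-Dg(x)y$. We claim
that
\begin{align}
 |K_g(x,y)|&\le C\Lambda_q\{|x|\phi_q(y)+|y|\phi_q(x)\},\label{eq:K}\\
 |H_g(x,y)|&\le C\Lambda_q\{|x|\phi_q(y)+a^{-1}|y|^2\phi_q(x)\},
   \label{eq:H}\\
 |H_g(x,y)-Dg(y)x|&\le C\Lambda_qa^{-1}\{|x|^2\phi_q(y)+|y|^2\phi_q(x)\}.
   \label{eq:L}
\end{align}
Suppose that $|x|\le|y|$. Expand $g(x+y)$ about $y$ and $g(x)$ about $0$,
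to first and to second order. By \eqref{eq:majorant},
\[
 |K_g(x,y)|\le C\Lambda_q|x|\phi_q(y),\qquad
 |K_g(x,y)-Dg(y)x|\le C\Lambda_qa^{-1}|x|^2\phi_q(y).
\]
Moreover $|Dg(x)y|\le C\Lambda_qa^{-1}|y|^2\phi_q(x)$, because
$Dg(x)\ne0$ forces $|y|\ge a$. This proves the three bounds for
$|x|\le|y|$. The left sides of \eqref{eq:K} and \eqref{eq:L} are symmetric
in $(x,y)$. For $|y|\le|x|$, \eqref{eq:H} is the second displayed bound
with $x$ and $y$ exchanged.

\emph{Step 3: It\^o's formula.}
Let $\bar b_s=b_s+\int_{|x|>1}x\,\nu_s(dx)$, which is bounded. We have
$e_I(g)=\int_I\gamma_s\,ds+M_I$, where
\[
 \gamma_s=Dg(Y_s)\bar b_s+\tfrac12\operatorname{tr}(D^2g(Y_s)c_s)
 +\int H_g(Y_s,y)\,\nu_s(dy),
\]
and $M_I$ is the increment of a martingale whose predictable bracket has
density
\[
 Dg(Y_s)c_sDg(Y_s)^\top+\int K_g(Y_s,y)^2\nu_s(dy).
\]
Note that $\int(|y|^2+\phi_r(y))\,\nu_s(dy)\le C$.

By \eqref{eq:majorant} and \eqref{eq:L} with $q=r$,
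\[
 |\gamma_s-\psi_sY_s|\le C\Lambda_ra^{-1}\{|Y_s|^2+\phi_r(Y_s)\}.
\]
With \eqref{eq:moments} this gives the first bound in \eqref{eq:mean}. The
second follows from $\E_S|Y_s|\le C\sqrt h$ and $h/a\le\sqrt h$.

Now take $q=r/2$, so that $\phi_q^2=\phi_r$. By \eqref{eq:majorant} and
\eqref{eq:K}, the density of the bracket is at most
$C\Lambda_{r/2}^2\{|Y_s|^2+\phi_r(Y_s)\}$. Hence
$\E_SM_I^2\le C|I|h\Lambda_{r/2}^2$. Since
$\int\phi_{r/2}\,d\nu_s\le Ca^{-r/2}\le C/a$, the bound \eqref{eq:H} gives
\[
 |\gamma_s|\le C\Lambda_{r/2}\,a^{-1}\{|Y_s|+\phi_{r/2}(Y_s)\}.
\]
Thus $\E_S\gamma_s^2\le C\Lambda_{r/2}^2h/a^2\le C\Lambda_{r/2}^2$, and
$\E_S(\int_I\gamma_s\,ds)^2\le C|I|^2\Lambda_{r/2}^2$. This proves
\eqref{eq:second}.
\end{proof}

\subsection{The error on one level}

Put
\[
 \mathcal E_k(g)=\sum_{I\in\cP_k}e_I(g)=V_k(g)-F_{\eta_n}(g).
\]

\begin{lemma}\label{lem:level}
Let $g$ be of type $(a,u)$, and assume \eqref{eq:separation} with $h=h_k$.
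Then
\begin{equation}\label{eq:level}
 \norm{\mathcal E_k(g)}_2\le C\sqrt h\,(1+a^{p-1-r}).
\end{equation}
If $\varpi>0$ and $u\le1$, there is a variable $\zeta\ge0$ with
$\norm\zeta_2\le C$ such that
\begin{equation}\label{eq:levelfine}
 |\mathcal E_k(g)|\le\zeta\sqrt h\,
 \bigl\{u^{\varpi/2}+a^{-3}\bigl(\sqrt h+\omega_t(h)\bigr)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The variables $e_I(g)-\E_Se_I(g)$, in chronological order, are martingale
differences. By \eqref{eq:second}, their sum has norm at most
$C\sqrt h\,\Lambda_{r/2}$. By \eqref{eq:mean}, the sum of the conditional
means is at most $C\sqrt h\,\Lambda_r$. This proves \eqref{eq:level}.

Suppose that $\varpi>0$ and $u\le1$. Then $p>1$,
$\Lambda_{r/2}=u^{\varpi/2}$ and $\Lambda_r\le1/a$. It remains to improve
the bound on the sum of the conditional means. By \eqref{eq:mean}, it
differs from $\sum_I\E_S\int_I\psi_sY_s\,ds$ by at most $Ch/a^2$. By
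\eqref{eq:moments},
\[
 \E\sum_I\Big(\int_I|\psi_s||Y_s|\,ds\Big)^2\le Ch^2/a^2 .
\]
We may therefore remove the conditional expectations, at the cost of a
martingale of norm at most $Ch/a$. We are left with
$\int_0^{\eta_n}\psi_sY_s\,ds$.

Put $\psi'_s=\psi_{s-Ah}$ for $s\ge Ah$, and $\psi'_s=0$ for $s<Ah$. On
each $I$ the process $\psi'$ is $\F_S$-measurable, and $|\E_SY_s|\le Ch$.
The same martingale argument then shows that
$\norm{\int_0^{\eta_n}\psi'_sY_s\,ds}_2\le Ch/a$.

Each coordinate of $Dg(x)/|x|^2$ vanishes outside the unit ball and has
Lipschitz constant at most $Ca^{-3}$. By \eqref{eq:omega} and the
Cauchy--Schwarz inequality,
\[
 \Big|\int_0^{\eta_n}(\psi_s-\psi'_s)Y_s\,ds\Big|
 \le C\bigl(a^{-3}\omega_t(Ah)+a^{-1}\sqrt h\bigr)
 \Big(\int_0^{\eta_n}|Y_s|^2ds\Big)^{1/2}.
\]
The last factor has norm at most $C\sqrt h$, and
$\omega_t(Ah)\le A\omega_t(h)$. Adding the bounds gives
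\eqref{eq:levelfine}.
\end{proof}

\subsection{The random correction}

Let $\overline F=\E[\Fh_t^n(f)\mid\F]$. Averaging over the coins gives
\[
 \overline F=V_0(f_{a_0,\infty})
 +\sum_{k=1}^K\{V_k(f_{a_k,u_k})-V_{k-1}(f_{a_{k-1},u_k})\}.
\]
Since $f_{a,u}+f_{u,u'}=f_{a,u'}$, collecting the terms on each partition
yields
\begin{equation}\label{eq:telescope}
 \overline F=V_0(f_{u_1,\infty})+\sum_{k=1}^{K-1}V_k(f_{u_{k+1},u_k})
 +V_K(f_{a_K,u_K}).
\end{equation}
The test functions on the right add up to $f_{a_K,\infty}$. Thus, on
average, each band of jump sizes is measured on its own partition, which
is finer for smaller jumps.

\begin{lemma}\label{lem:correction}
For large $n$,
\[
 \E\bigl(\Fh_t^n(f)-\overline F\bigr)^2\le\frac C{\varepsilon n}\times
 \begin{cases}
  \beta^\varpi,&\varpi>0,\\
  K^2+K\ell(h_K)^2,&\varpi=0,\\
  \ell(h_K)^2a_K^\varpi,&\varpi<0.
 \end{cases}
\]
\end{lemma}

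\begin{proof}
The coins are independent given $\F$, so the left side is at most
$\sum_k\pi_k^{-1}\E\sum_{I\in\cP_{k-1}}D_k(I)^2$. With
$g_k=f_{a_k,a_{k-1}}$,
\[
 D_k(I)=e_{I'}(f_{a_k,u_k})+e_{I''}(f_{a_k,u_k})-e_I(f_{a_{k-1},u_k})
 +\sum_{s\in I}g_k(\Delta X_s).
\]
By \eqref{eq:second} and \eqref{eq:thresholds}, the expected squares of
the first three terms, summed over $I$, are at most
$Ch_k\max(a_k^\varpi,u_k^\varpi)$.

The function $g_k$ is supported in the shell
$\mathcal A_k=\{a_k\le|x|\le2a_{k-1}\}$. Put
\[
 m_k=\E\int_0^t\int_{\mathcal A_k}|x|^r\nu_s(dx)\,ds .
\]
By \eqref{eq:thresholds} the shells have bounded overlap, so
$\sum_km_k\le C$. Splitting the jump sum into its martingale part and its
compensator gives
\[
 \E\sum_{I\in\cP_{k-1}}\Big(\sum_{s\in I}g_k(\Delta X_s)\Big)^2
 \le Ca_k^{2p-r}m_k+Ch_ka_k^{2p-2r}
 \le Ch_ka_k^\varpi\{\ell(h_k)^2m_k+1\}.
\]
Since $h_k/\pi_k=1/(2\varepsilon nw_k)$, we obtain
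\[
 \E\bigl(\Fh_t^n(f)-\overline F\bigr)^2\le\frac C{\varepsilon n}
 \Big\{\sum_{k=1}^K\frac{\max(a_k^\varpi,u_k^\varpi)}{w_k}
 +\max_{k\le K}\frac{\ell(h_k)^2a_k^\varpi}{w_k}\Big\}.
\]
If $\varpi>0$, use $1/w_k\le5k^2$ and
$\ell(h_k)^2a_k^\varpi\le Ch_k^{\varpi/12}\le Cu_k^\varpi$. If $\varpi=0$,
use $1/w_k\le5K$. If $\varpi<0$, use $1/w_k\le5(K+1-k)^2$,
$\ell(h_k)\le\ell(h_K)$ and $a_k\ge1.1^{K-k}a_K$.
\end{proof}

Two further bounds will be needed. By the compensation formula, for
$a\le1$,
\begin{equation}\label{eq:tail}
 \Big\lVert\sum_{s\le t}|f\chi_a|(\Delta X_s)\Big\rVert_2
 \le C(a^{p-r}+a^{p-r/2})\le Ca^{p-r}.
\end{equation}
Also, \eqref{eq:level} and $\sqrt{h_K}\le a_K$ give
\begin{equation}\label{eq:last}
 \norm{\mathcal E_K(f_{a_K,u_K})}_2\le C(\sqrt{h_K}+a_K^{p-r}).
\end{equation}

\section{Proofs of the theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
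Given $\F$, the expected number of selected intervals is
$\sum_k\pi_k2^{k-1}N_n(t)\le\varepsilon N_n(t)$. Each requires at most
three observations, and $\varepsilon\to0$. This proves the assertion on
the number of observations.

\emph{Step 1: the large jumps.}
Fix $z\in(0,1/2]$. The function $f_{z,\infty}$ is $C^2$ and vanishes near
zero. By Theorem~\ref{thm:guo},
\[
 \sqrt n\,\{V_0(f_{z,\infty})-F_t(f_{z,\infty})\}\st Z_t(f_{z,\infty}).
\]
Since $2p-2>r$, the series $\sum_{s\le t}|\Delta X_s|^{2p-2}$ converges
almost surely. By \eqref{eq:variance}, $Z_t(f_{z,\infty})\to Z_t(f)$ in
probability as $z\to0$. Put
\[
 Q_n(z)=\Fh_t^n(f)-F_t(f)-\{V_0(f_{z,\infty})-F_t(f_{z,\infty})\}.
\]
Testing against bounded Lipschitz functions, we see that it suffices to
prove, for every $y>0$,
\begin{equation}\label{eq:goal}
 \lim_{z\to0}\limsup_{n\to\infty}\Pp\bigl(\sqrt n\,|Q_n(z)|>y\bigr)=0 .
\end{equation}

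\emph{Step 2: localization.}
Choose stopping times $\rho_m'\le\rho_m$, tending to infinity, before
which $|b|$, $|\sigma|$, $|\Delta X|$, $\theta$ and $1/\theta$ are at most
$m$. Set the coefficients to zero after $\rho_m'$, replace $\delta$ by
$\delta\ind_{\{|\delta|\le m\}}$, and clip $\theta$ to $[1/m,m]$. The new
pair satisfies the assumptions of Section~\ref{sec:lemmas} for some $A$.
On $\{\rho_m'>t\}$ it has the same path, grid and modulus $\omega_t$ up to
time $t$ as the original pair. The modulus enters \eqref{eq:levelfine}
pathwise. We may therefore use the lemmas together with \eqref{eq:beta}.

\emph{Step 3: the remainder.}
For large $n$ we have $u_1<z$, and \eqref{eq:telescope} gives
\begin{align*}
 Q_n(z)={}&\bigl(\Fh_t^n(f)-\overline F\bigr)+\mathcal E_0(f_{u_1,z})
 +\sum_{k=1}^{K-1}\mathcal E_k(f_{u_{k+1},u_k})
 +\mathcal E_K(f_{a_K,u_K})\\
 &-F_{\eta_n}(f\chi_{a_K})-\{F_t(f\chi_z)-F_{\eta_n}(f\chi_z)\}.
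\end{align*}
By Lemma~\ref{lem:correction}, $n$ times the second moment of the first
term is at most $C\beta_n^\varpi\log(1/\beta_n)$, which tends to zero. The
last term has expected absolute value at most $C/n$, because
$t-\eta_n\le A/n$. Since $K\ge(\log n)^2$, both $h_K$ and $a_K$ decay
faster than any power of $n$. By \eqref{eq:tail} and \eqref{eq:last}, the
two terms involving $a_K$ are $o(n^{-1/2})$ in $L^2$.

Put $r_n=\beta_n^{-3}(n^{-1/2}+\omega_t(1/n))$, which tends to zero in
probability by \eqref{eq:beta}. We have
$u_{k+1}^{-3}\le C\beta_n^{-3}2^{k/4}$, and \eqref{eq:separation} holds by
\eqref{eq:thresholds}. Thus \eqref{eq:levelfine} yields
\begin{align*}
 \sqrt n\,|\mathcal E_0(f_{u_1,z})|&\le C\zeta_0\,(z^{\varpi/2}+r_n),\\
 \sqrt n\sum_{k=1}^{K-1}|\mathcal E_k(f_{u_{k+1},u_k})|
 &\le C(\beta_n^{\varpi/2}+r_n)\sum_{k=1}^{K-1}2^{-k/4}\zeta_k,
\end{align*}
where $\norm{\zeta_k}_2\le C$ uniformly in $n$, $k$ and $z$. The second
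line tends to zero in probability. The first does so when $n\to\infty$ and
then $z\to0$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Since $\cR_n\le\cR_n^\circ$, the lower bounds follow from
Propositions~\ref{prop:information}, \ref{prop:hidden} and
\ref{prop:random}. For the upper bounds take $\theta\equiv1$, so that
$\eta_n=1$. Use the test function $f(x)=|x|^p\chi_A(x)$, which has the
same jump functional as $|x|^p$ on $\cS(r,A)$.

\emph{Step 1: the non-randomized estimator.}
Use $V_0(f_{a,\infty})$, with $a=\kappa\sqrt{\log n/n}$ if $r<2$ and
$a=n^{-1/2}$ if $r=2$. Its error is
$\mathcal E_0(f_{a,\infty})-F_1(f\chi_a)$. By \eqref{eq:level} and
\eqref{eq:tail}, the norm of this error is at most $C(n^{-1/2}+a^{p-r})$.
This is the asserted rate.

\emph{Step 2: the randomized estimator.}
Use \eqref{eq:estimator} with $\beta=\varepsilon=1$ and
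$\ell(h)=\kappa\sqrt{\log(1/h)}$. If $r=2$, take
$K=\lceil(\log n)^2\rceil$. If $r<2$, let $K$ be the least integer with
$a_K^{2-r}\le\log n/n$. In the latter case, since $r>0$,
\begin{equation}\label{eq:choice}
 a_K\asymp(\log n/n)^{1/(2-r)},\qquad K\asymp\ell(h_K)^2\asymp\log n .
\end{equation}
By \eqref{eq:telescope},
\[
 \overline F-F_1(f)=\mathcal E_0(f_{u_1,\infty})
 +\sum_{k=1}^{K-1}\mathcal E_k(f_{u_{k+1},u_k})
 +\mathcal E_K(f_{a_K,u_K})-F_1(f\chi_{a_K}).
\]
Since $p-1-r>-1$, \eqref{eq:level} bounds the norm of the term of index
$k<K$ by $C\sqrt{h_k}/u_{k+1}\le Cn^{-1/2}2^{-5k/12}$. Together with
\eqref{eq:tail} and \eqref{eq:last}, this gives
\[
 \norm{\overline F-F_1(f)}_2\le C(n^{-1/2}+a_K^{p-r}).
\]
We add the bound of Lemma~\ref{lem:correction}.

If $\varpi>0$, then $a_K^{p-r}=o(n^{-1/2})$ and the lemma contributes
$Cn^{-1/2}$. If $\varpi=0$, then $a_K^{p-r}\asymp(\log n/n)^{1/2}$ and the
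lemma contributes $Cn^{-1/2}\log n$. If $\varpi<0$, then by
\eqref{eq:choice} the variance is at most
\[
 C\,\frac{\log n}n\,a_K^\varpi\le Ca_K^{2-r+\varpi}=Ca_K^{2(p-r)},
\]
and $a_K^{p-r}$ dominates $n^{-1/2}$. These are the three asserted rates.

\emph{Step 3: the budget.}
Run the construction at stage $n'=\lfloor n/5\rfloor$. The number of
selected intervals has mean and variance at most $n'$. By Chebyshev's
inequality, more than $n$ observations are called for with probability at
most $9/n'$. This event depends only on the coins. When it occurs, make no
observation and return zero. Since $\norm{F_1(f)}_2\le C$, the mean square
error increases by at most $C/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
Parts (a) and (b) are Proposition~\ref{prop:information}. For (c), realize
$X$ with $\sigma=\sqrt c$ and
\[
 E=\R\times[0,\max\iota],\qquad\lambda(dx,dy)=v(x)\,dx\,dy,\qquad
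 \delta(s,x,y)=x\ind_{\{y\le\iota_s\}},
\]
extending the coefficients and $\theta$ as constants after time $1$. Then
(i) and (ii) hold. Choose $\beta_n$ satisfying \eqref{eq:beta}.

The grid is deterministic, and $N_n(1)/n\to\int_0^1\theta_s\,ds=1$. By
Theorem~\ref{thm:clt}, stage $n$ uses $n(1+o_\Pp(1))$ observations, and
this number depends only on the coins. Hence there are integers
$n'\sim n$ for which stage $n'$ respects the budget $n$ with probability
tending to one. On the exceptional event return zero.

For the resulting estimator, Theorem~\ref{thm:clt} gives
\[
 \E\bigl[n(\Fh_n-F_1(f))^2\wedge M^2\bigr]\longrightarrow
 \widetilde\E\bigl[Z_1(f)^2\wedge M^2\bigr].
\]
As $M\to\infty$, the right side increases to $\widetilde\E Z_1(f)^2$. By
\eqref{eq:variance} and the compensation formula,
\[
 \widetilde\E Z_1(f)^2=\int_0^1\frac{c_s\iota_s}{\theta_s}\,ds
 \int f'(x)^2v(x)\,dx=\Sigma .\qedhere
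\]
\end{proof}

\end{document}
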